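# A Short Proof of the Generalization Bound for Regularized Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In pairwise learning, a model is scored on pairs of examples, as in ranking and metric learning. Lei, Lin and Tang proved a uniform deviation bound for regularized pairwise learning, and with it an $O(1/n)$ rate, for Lipschitz losses and strongly convex objectives. We give a short, self-contained proof of their theorem, for arbitrary norms and with the stated constants. Both assertions follow from one exponential moment inequality, which is proved by averaging out random signs one at a time. The proof needs no peeling, union bound, McDiarmid inequality or imported Rademacher complexity estimate.

## 1 Introduction

Ranking, metric learning and AUC maximization all use losses that depend on two examples. Their empirical errors are therefore U-statistics, whose summands are dependent. Lei, Lin and Tang [2018] treated these problems together. Their main theorem compares the population and empirical sub-optimality of all models simultaneously, and gives an $O(1/n)$ rate for the regularized empirical minimizer.

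Their proof divides the hypothesis space into infinitely many shells. On each shell it bounds the excess loss, applies McDiarmid's inequality, and controls the expected supremum by symmetrization and three further cited results. A union bound reassembles the shells. The rate is then extracted from an implicit logarithmic inequality.

In this paper, we treat the whole space at once by placing the population sub-optimality in an exponent, as a penalty. The key observation is that, under strong convexity, **averaging out one random sign costs one unit of the penalty and a small constant factor**. Repeating this step bounds complexity and fluctuation together. One value of a free parameter in the resulting inequality gives the $O(1/n)$ rate, and a Gaussian average over that parameter gives the uniform bound. The only inequalities we use without proof are those of Jensen and Markov, and $\cosh t\le e^{t^2/2}$.

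## 2 Related Work

We group earlier work by technique and indicate what we borrow.

Peeling was used by Sridharan *et al.* [2009] to obtain fast rates for strongly convex objectives with pointwise losses. Lei *et al.* [2018] combined it with U-process techniques [Clémençon *et al.*, 2008]. Theirs is the only earlier proof of the full Theorem 1 that we know of. Like them, we use the permutation average of Hoeffding [1963], symmetrization, and contraction [Ledoux and Talagrand, 1991]. We prove the versions we need.

Algorithmic stability gives high-probability bounds for pairwise learning [Lei *et al.*, 2020]. For strongly convex pointwise losses it gives the rate $O(\log n/n)$ [Klochkov and Zhivotovskiy, 2021], and Nguyen-Cung and Nguyen [2026] recently removed the logarithm. These results rest on substantial moment inequalities for dependent sums. They concern stable algorithms or approximate minimizers, and do not give the uniform bound (5).

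Exponential moments of penalized, or offset, processes are closest to our approach. Lecué and Rigollet [2014] applied symmetrization and contraction to such a moment, and we follow them in this. They then used the finiteness of their dictionary. Offset processes were developed further by Liang *et al.* [2015] and Kanade *et al.* [2022]. Puchkin and Zhivotovskiy [2023] bounded a related moment in finite dimension by peeling, chaining and Talagrand's inequality. In our setting, Lemma 4(b) does this part of the work.

The first estimate in the proof of Lemma 4(b) is the usual duality between strong convexity and smoothness [Kakade *et al.*, 2012]. Stepwise exponential bounds are classical for martingales in smooth spaces [Pinelis, 1994]. Absorbing a variance term into a changing weight is also used in the analysis of stochastic gradient methods [Liu *et al.*, 2023]. The Gaussian average is the method of mixtures [Robbins and Siegmund, 1970; de la Peña *et al.*, 2004]. Our contribution is to combine these ideas into a short proof of the whole theorem.

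## 3 Problem Setup and Main Results

### 3.1 Regularized Pairwise Learning

Let $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^n$, $n\ge2$, be an i.i.d. sample from a distribution on $\mathcal X\times\mathcal Y$. Let $\mathcal H$ be a Hilbert space with inner product $\langle\cdot,\cdot\rangle$, and let $\|\cdot\|$ and $|||\cdot|||$ be any two norms on it. Write $\|\cdot\|_*$ for the dual of $\|\cdot\|$. Models range over a convex set $\mathcal W\subseteq\mathcal H$. The original theorem is the case $\mathcal W=\mathcal H$.

Fix a feature map $\phi:\mathcal X\times\mathcal X\to\mathcal H$, a map $\tau:\mathcal Y\times\mathcal Y\to\mathbb R$, and a loss $\ell:\mathbb R\times\mathbb R\to\mathbb R_+$ that is convex in its second argument. Put
$$V(\mathbf w,z,\tilde z)=\ell\big(\tau(y,\tilde y),\langle\mathbf w,\phi(x,\tilde x)\rangle\big),\qquad X_*=\sup_{x,\tilde x}\|\phi(x,\tilde x)\|_*.$$
For $\lambda>0$, the empirical and population objectives are
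$$F_{\mathbf z,\lambda}(\mathbf w)=\frac1{n(n-1)}\sum_{i\ne j}V(\mathbf w,z_i,z_j)+\lambda|||\mathbf w|||^2,\tag{1}$$
$$F_\lambda(\mathbf w)=\mathbb E_{z,\tilde z}V(\mathbf w,z,\tilde z)+\lambda|||\mathbf w|||^2.\tag{2}$$
Let $\mathbf w_{\mathbf z,\lambda}$ and $\mathbf w_\lambda$ be their respective minimizers over $\mathcal W$. Define the population sub-optimality and its deviation from the empirical one by
$$\Delta(\mathbf w)=F_\lambda(\mathbf w)-F_\lambda(\mathbf w_\lambda),\qquad G(\mathbf w)=\Delta(\mathbf w)-\big[F_{\mathbf z,\lambda}(\mathbf w)-F_{\mathbf z,\lambda}(\mathbf w_\lambda)\big].\tag{3}$$

As in [Lei *et al.*, 2018], the minimizers are taken to exist and suprema of random functions are treated as measurable. Measurability is automatic if $\mathcal W$ is separable in the norm $\|\cdot\|+|||\cdot|||$. We assume $0<X_*<\infty$, since the theorem is trivial otherwise.

### 3.2 Main Results

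**Definition 1** (Strong convexity)**.** A real function $f$ on a convex set is $\beta$-strongly convex with respect to $\|\cdot\|$ if, for all $\mathbf w,\mathbf w'$ in the set and all $t\in(0,1)$,
$$f(t\mathbf w+(1-t)\mathbf w')\le tf(\mathbf w)+(1-t)f(\mathbf w')-\tfrac\beta2t(1-t)\|\mathbf w-\mathbf w'\|^2.$$

**Theorem 1** (Main theorem; Lei, Lin and Tang [2018])**.** *Let $L,\beta>0$. Suppose that $F_\lambda$ is $\beta$-strongly convex with respect to $\|\cdot\|$ and that*
$$|\ell(\tau(y,\tilde y),s)-\ell(\tau(y,\tilde y),t)|\le L|s-t|\qquad\text{for all }y,\tilde y\in\mathcal Y,\ s,t\in\mathbb R.\tag{4}$$
*Fix $\rho_0>0$ and $0<\delta_0<1/e$. With probability at least $1-2\delta_0$, every $\mathbf w\in\mathcal W$ satisfies*
$$G(\mathbf w)\le\Big(1+\sqrt{\log\delta_0^{-1}+\log\max\big(1,2\rho_0^{-1}\Delta(\mathbf w)\big)}\Big)\,4LX_*\sqrt{\frac{2\max(\rho_0,2\Delta(\mathbf w))}{n\beta}}.\tag{5}$$
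*Moreover, with probability at least $1-2\delta_0$, for all $0<a<1$,*
$$\Delta(\mathbf w_{\mathbf z,\lambda})\le\frac{128L^2X_*^2}{n\beta(1-a)}\log\frac1{a\delta_0}.\tag{6}$$

We deduce both assertions from the next inequality. Set
$$m=\lfloor n/2\rfloor,\qquad \nu=\frac{9L^2X_*^2}{m\beta},\qquad \kappa=\frac{L^2X_*^2}{n\beta}.$$
Since $m\ge n/3$, we have $\nu\le27\kappa$.

**Proposition 2.** *Under the assumptions of Theorem 1, for every $\eta\in\mathbb R$,*
$$\mathbb E\sup_{\mathbf w\in\mathcal W}\exp\Big(\eta G(\mathbf w)-\frac{\nu\eta^2}{2}\Delta(\mathbf w)\Big)\le3.\tag{7}$$

**Remark 1.** The proof gives slightly more than Theorem 1. Inequality (5) holds with $|G(\mathbf w)|$ on the left, and the right side of (6) can be replaced by $108\kappa\log\delta_0^{-1}$. The proof uses neither the convexity of $\ell$ nor the symmetry of $V$ assumed in the original.

**Remark 2** (Comparison with the original proof)**.** Table 1 lists the components of the two proofs. The first two rows are common to both. Lemma 4(b) and two applications of Markov's inequality, one after a Gaussian integral, replace the rest.

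| Task | [Lei *et al.*, 2018] | This paper |
|---|---|---|
| Pass to random signs | Cited U-process lemma, symmetrization | Display (9) |
| Remove the loss | Cited contraction lemma | Lemma 4(a) |
| Bound the linear process | Cited theorem of Kakade *et al.* | Lemma 4(b) |
| Concentrate the supremum | Sup-norm lemma, bounded differences, McDiarmid's inequality | No separate step |
| Cover all scales | Infinitely many shells, union bound | One Gaussian integral |
| Deduce (6) | Case distinction, implicit inequality | Set $\eta=1/\nu$ |

*Table 1: Components of the two proofs. Everything in the last column is proved in Section 5.*

## 4 Applications

We briefly recall how Lei *et al.* [2018] pass to learning rates. Let $\mathcal E(\mathbf w)=\mathbb E V(\mathbf w,z,\tilde z)$, and let $\mathcal E^*$ be the least expected loss over all measurable prediction rules.

**Corollary 3.** *Assume (4), and let $|||\cdot|||^2$ be $\mu$-strongly convex with respect to $\|\cdot\|$. Suppose $F_\lambda(\mathbf w_\lambda)-\mathcal E^*\le c_\alpha\lambda^\alpha$ for all $\lambda>0$, where $0<\alpha\le1$. Take $\lambda=(L^2X_*^2/(\mu n))^{1/(\alpha+1)}$ and $0<\delta_0<1/e$. Then, with probability at least $1-2\delta_0$,*
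$$\mathcal E(\mathbf w_{\mathbf z,\lambda})-\mathcal E^*+\lambda|||\mathbf w_{\mathbf z,\lambda}|||^2\le\big(c_\alpha+108\log\delta_0^{-1}\big)\Big(\frac{L^2X_*^2}{\mu n}\Big)^{\frac\alpha{\alpha+1}}.$$

*Proof.* The left side equals $\Delta(\mathbf w_{\mathbf z,\lambda})+F_\lambda(\mathbf w_\lambda)-\mathcal E^*$. Apply Remark 1 with $\beta=\lambda\mu$, for which $\kappa=\lambda^\alpha$. □

For metric learning, take $\mathcal W$ to be the cone of positive semi-definite matrices, $\phi(x,\tilde x)=(x-\tilde x)(x-\tilde x)^\top$ and $\tau(y,\tilde y)=y\tilde y$. For ranking, take $\mathcal W=\mathcal H$ and $\tau(y,\tilde y)=\operatorname{sign}(y-\tilde y)$. In either case $\mu=2$ if both norms are the Hilbert norm.

## 5 Proof of the Main Theorem

We regard every function of $\mathbf w$ as a function of $\mathbf u=\mathbf w-\mathbf w_\lambda$, which ranges over the convex set $\mathcal U=\mathcal W-\mathbf w_\lambda$. Thus $\Delta\ge\Delta(0)=0$, and $\Delta$ is continuous on segments by (2) and (4). For $f:\mathcal U\to\mathbb R$, put
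$$\Psi(f)=\sup_{\mathbf u\in\mathcal U}e^{f(\mathbf u)}.$$
As a supremum of convex functionals, $\Psi$ is convex in $f$.

Strong convexity enters through one fact. If $\mathbf u_0$ minimizes a $b$-strongly convex function $f$ over a convex set containing $\mathbf u$, then
$$f(\mathbf u)\ge f(\mathbf u_0)+\tfrac b2\|\mathbf u-\mathbf u_0\|^2.\tag{8}$$
To see this, combine $f(\mathbf u_0)\le f(t\mathbf u+(1-t)\mathbf u_0)$ with Definition 1, divide by $t$, and let $t\to0$.

The following lemma concerns a single random sign. Part (a) is the contraction principle, and part (b) trades the sign for one unit of penalty.

**Lemma 4.** *Let $\sigma$ be uniform on $\{\pm1\}$ and let $g$ be a linear functional.*

*(a) Suppose $f(0)=0$ and $|f(\mathbf u)-f(\mathbf u')|\le|g(\mathbf u)-g(\mathbf u')|$ on $\mathcal U$. For any $A:\mathcal U\to\mathbb R$ such that $A+|g|$ is bounded above,*
$$\mathbb E_\sigma\Psi(A+\sigma f)\le\mathbb E_\sigma\Psi(A+\sigma g).$$

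*(b) Suppose $|g|\le c\|\cdot\|$ with $c>0$, and put $D=c^2\Delta/\beta$. For any linear functional $\theta$ and any $\gamma>1$,*
$$\mathbb E_\sigma\Psi(\theta+\sigma g-\gamma D)\le e^{1/(2\gamma)}\,\Psi\big(\theta-(\gamma-1)D\big).$$

*Proof.* (a) Put $a_\pm=\sup(A\pm f)$ and $b_\pm=\sup(A\pm g)$. Since $|f|\le|g|$, we have $\max(a_+,a_-)\le\max(b_+,b_-)$. Also
$$a_++a_-\le\sup_{\mathbf u,\mathbf u'}\big[A(\mathbf u)+A(\mathbf u')+|g(\mathbf u)-g(\mathbf u')|\big]=b_++b_-,$$
where the equality holds by symmetry in $\mathbf u,\mathbf u'$. If two numbers have maximum $p$ and sum $s$, their exponentials add up to $e^p+e^{s-p}$. This expression increases in $p$ for $p\ge s/2$, and it increases in $s$. Raising first $p$ and then $s$ gives $e^{a_+}+e^{a_-}\le e^{b_+}+e^{b_-}$.

(b) Put $A=\theta-\gamma D$. Take any $\mathbf u_+,\mathbf u_-\in\mathcal U$, and let $\mathbf u_0$ maximize $A$ on the segment joining them. Write $t_\pm=c\|\mathbf u_\pm-\mathbf u_0\|$. Since $-A$ is $\gamma c^2$-strongly convex, (8) gives
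$$(A\pm g)(\mathbf u_\pm)\le(A\pm g)(\mathbf u_0)+t_\pm-\frac\gamma2t_\pm^2\le(A\pm g)(\mathbf u_0)+\frac1{2\gamma}.$$
Applying (8) to $D$ at its minimizer $0$ gives $\cosh g(\mathbf u_0)\le e^{c^2\|\mathbf u_0\|^2/2}\le e^{D(\mathbf u_0)}$. Hence
$$\frac{e^{(A+g)(\mathbf u_+)}+e^{(A-g)(\mathbf u_-)}}2\le e^{1/(2\gamma)}e^{A(\mathbf u_0)}\cosh g(\mathbf u_0)\le e^{1/(2\gamma)}\Psi(A+D).$$
Take the supremum over $\mathbf u_+$ and $\mathbf u_-$. □

To prove (7), we introduce $m$ random signs and remove them with this lemma.

*Proof of Proposition 2.* The case $\eta=0$ is trivial. Otherwise put
$$c=\frac{2|\eta|LX_*}{m},\qquad D=\frac{c^2\Delta}{\beta},\qquad \Phi(f)=\Psi\Big(f-\frac{9m}8D\Big).$$
Since $\frac{9m}8D=\frac{\nu\eta^2}2\Delta$, the claim is $\mathbb E\Phi(\eta G)\le3$. For $1\le i\le m$, define
$$f_i(\mathbf u)=\frac{2\eta}m\big[V(\mathbf w_\lambda+\mathbf u,z_{2i-1},z_{2i})-V(\mathbf w_\lambda,z_{2i-1},z_{2i})\big],\qquad g_i(\mathbf u)=\frac{2\eta L}m\langle\mathbf u,\phi(x_{2i-1},x_{2i})\rangle.$$
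The $f_i$ are independent. By (4), each pair $f_i,g_i$ satisfies the hypothesis of Lemma 4(a), and $|g_i|\le c\|\cdot\|$.

The regularizer cancels in $G$, and a uniform permutation sends $(2i-1,2i)$ to a uniform ordered pair of distinct indices. Therefore $\eta G$ is the average of $\frac12\sum_i(\mathbb Ef_i-f_i)$ over all reorderings of the sample, and these reorderings have the same law. Let $(f_i')$ be an independent copy of $(f_i)$, and let $(\sigma_i)$ be independent uniform signs. Then
$$\begin{aligned}\mathbb E\Phi(\eta G)&\le\mathbb E\Phi\Big(\tfrac12\sum_i(\mathbb Ef_i-f_i)\Big)\le\mathbb E\Phi\Big(\tfrac12\sum_i(f_i'-f_i)\Big)\\&=\mathbb E\Phi\Big(\tfrac12\sum_i\sigma_i(f_i'-f_i)\Big)\le\mathbb E\Phi\Big(\sum_i\sigma_if_i\Big).\end{aligned}\tag{9}$$
All three inequalities are Jensen's. The last also uses that $\sum_i\sigma_if_i'$ and $-\sum_i\sigma_if_i$ both have the law of $\sum_i\sigma_if_i$. The equality holds because the differences $f_i'-f_i$ are independent and symmetric.

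Now fix the sample. Conditioning on the other signs, use Lemma 4(a) to replace each $f_i$ in turn by $g_i$. The boundedness condition holds because $|f_i|\le|g_i|\le c\|\cdot\|$ and $D\ge c^2\|\cdot\|^2/2$.

Next, for $j=m,m-1,\dots,1$, average out $\sigma_j$ by Lemma 4(b), with $\theta=\sum_{i<j}\sigma_ig_i$ and $\gamma=m/8+j$. What remains is $\Psi(-\frac m8D)=1$. Thus
$$\mathbb E_\sigma\Phi\Big(\sum_i\sigma_if_i\Big)\le\mathbb E_\sigma\Phi\Big(\sum_i\sigma_ig_i\Big)\le\exp\Big(\frac12\sum_{j=1}^m\frac1{m/8+j}\Big)\le\exp\Big(\frac12\int_{m/8}^{9m/8}\frac{dt}t\Big)=3.$$
Together with (9), this proves (7). □

*Proof of Theorem 1.* There is one step for each assertion.

**Step 1.** We prove (5). Put $r=\rho_0/16$ and average (7) over $\eta\sim N(0,1/(\nu r))$. Completing the square gives
$$\mathbb E_\eta\, e^{\eta G-\nu\eta^2\Delta/2}=\sqrt{\frac r{r+\Delta}}\,\exp\Big(\frac{G^2}{2\nu(r+\Delta)}\Big).$$
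A supremum of averages is at most the average of the suprema. So, by (7) and Tonelli's theorem, the supremum of the right side over $\mathcal W$ has expectation at most $3$. By Markov's inequality, this supremum is at most $3/(2\delta_0)$ with probability at least $1-2\delta_0$.

Write $M=\max(\rho_0,2\Delta)$ and $T=\log\delta_0^{-1}+\log(M/\rho_0)$, so that $r+\Delta\le9M/16$ and $T>1$. On the above event, for all $\mathbf w$,
$$G^2\le2\nu(r+\Delta)\log\Big(\frac3{2\delta_0}\sqrt{\frac{r+\Delta}r}\Big)\le\frac{243}8\kappa M\Big(\log\frac92+T\Big)\le32\kappa M\big(1+\sqrt T\big)^2.$$
Taking square roots gives (5).

**Step 2.** We prove (6). At $\mathbf w_{\mathbf z,\lambda}$ we have $G\ge\Delta$, because this point minimizes $F_{\mathbf z,\lambda}$. Hence (7) with $\eta=1/\nu$ gives $\mathbb E\exp\big(\Delta(\mathbf w_{\mathbf z,\lambda})/(2\nu)\big)\le3$. By Markov's inequality, with probability at least $1-2\delta_0$,
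$$\Delta(\mathbf w_{\mathbf z,\lambda})\le2\nu\log\frac3{2\delta_0}\le108\,\kappa\log\frac1{\delta_0}.$$
This is at most the right side of (6) for every $0<a<1$. □

## 6 Conclusions

The main theorem of Lei, Lin and Tang follows, with its constants, from one exponential moment bound, and that bound reduces to an elementary lemma about one random sign. It would be interesting to see whether the same induction can exploit smoothness of the loss to give sharper bounds in low-noise problems.

## References

[Clémençon *et al.*, 2008] S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36(2):844–874, 2008.

[de la Peña *et al.*, 2004] V. H. de la Peña, M. J. Klass, and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32:1902–1933, 2004.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

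[Kakade *et al.*, 2012] S. M. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *Journal of Machine Learning Research*, 13:1865–1890, 2012.

[Kanade *et al.*, 2022] V. Kanade, P. Rebeschini, and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.

[Klochkov and Zhivotovskiy, 2021] Y. Klochkov and N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. In *NeurIPS*, 2021.

[Lecué and Rigollet, 2014] G. Lecué and P. Rigollet. Optimal learning with Q-aggregation. *Annals of Statistics*, 42(1):211–224, 2014.

[Ledoux and Talagrand, 1991] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Lei *et al.*, 2018] Y. Lei, S.-B. Lin, and K. Tang. Generalization bounds for regularized pairwise learning. In *IJCAI*, 2018.

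[Lei *et al.*, 2020] Y. Lei, A. Ledent, and M. Kloft. Sharper generalization bounds for pairwise learning. In *NeurIPS*, 2020.

[Liang *et al.*, 2015] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015.

[Liu *et al.*, 2023] Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. L. Nguyen. High probability convergence of stochastic gradient methods. In *ICML*, 2023.

[Nguyen-Cung and Nguyen, 2026] T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026.

[Pinelis, 1994] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

[Puchkin and Zhivotovskiy, 2023] N. Puchkin and N. Zhivotovskiy. Exploring local norms in exp-concave statistical learning. In *COLT*, 2023.

[Robbins and Siegmund, 1970] H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics*, 41:1410–1429, 1970.

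[Sridharan *et al.*, 2009] K. Sridharan, S. Shalev-Shwartz, and N. Srebro. Fast rates for regularized objectives. In *NIPS*, pages 1545–1552, 2009.
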